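# Vector Scheduling with Submodular Penalties on Unrelated Machines: The Optimal Value-Oracle Ratio in Fixed Dimension Is Θ(log d / log log d)

Claude

*Autonomous unpublished manuscript*

We study vector scheduling with submodular penalties on unrelated machines. Each of $n$ jobs is either rejected or assigned to a machine, where it adds a machine-dependent $d$-dimensional load. The cost is the largest load over all machines and dimensions, plus a nonnegative submodular function of the rejected set. Cheng and Wang asked for an $O(d)$-approximation. We determine the best ratio up to an absolute constant factor when the number of machines is part of the input. A randomized polynomial-time algorithm achieves $O(\log d/\log\log d)$. Our main result is a matching unconditional lower bound for every sufficiently large **fixed** $d$: ratio $c\log d/\log\log d$, for an absolute constant $c>0$, requires a number of value queries exponential in $n$. If the penalty is given by a circuit, this ratio is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. We also show that, without rejection, the configuration LP for vector scheduling on unrelated machines has integrality gap $\Theta(\log d/\log\log d)$.

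## 1. Introduction

The study of approximation algorithms for makespan minimization began with Graham [1]. On unrelated machines, the processing time of a job depends on the machine that receives it. For this model, Lenstra et al. [2] gave a 2-approximation by rounding a linear program. Verschae and Wiese [3] showed that even the stronger configuration LP has integrality gap 2. Bartal et al. [4] introduced multiprocessor scheduling with rejection, in which a job may be turned away for a penalty.

In vector scheduling, a job consumes $d$ resources. For identical machines, Chekuri and Khanna [5] gave an approximation scheme for each fixed $d$. For unrelated machines, Harris and Srinivasan [6] obtained the ratio $O(\log d/\log\log d)$. Sandeep [7] ruled out the ratio $(\log d)^{1-\varepsilon}$, even on identical machines, unless NP has zero-error quasi-polynomial-time algorithms. His reduction needs $d$ to grow with the input, so it does not apply when the number of resources is fixed.

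Submodular penalties model economies of scale in rejection. For scalar jobs, Liu and Li [8] obtained the ratios $(3+\sqrt5)/2$ on unrelated machines and $2-1/m$ on $m$ identical machines. Liu et al. [9] obtained $e/(e-1)$ for vector jobs on one machine. Cheng and Wang [10] gave a combinatorial $(2-1/m)\min\{r,d\}$-approximation for vector jobs on identical machines, where $r$ bounds the ratio between two coordinates of a job. They left unrelated machines open and proposed $O(d)$ as a target.

We settle the order of the best ratio for this problem. Write $\rho(d)=\ln d/\ln\ln d$ for $d\ge3$. The number of machines is part of the input.

1. There is a randomized polynomial-time $O(\rho(d))$-approximation for every nonnegative submodular penalty (Theorem 5).
2. For an absolute constant $c>0$ and every sufficiently large fixed $d$, ratio $c\rho(d)$ requires exponentially many value queries, even when the penalty is a multiple of a matroid rank function (Theorem 8). For penalties given by circuits, this ratio is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 9).
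3. Without rejection, the configuration LP has integrality gap $\Theta(\rho(d))$ (Theorem 10). Thus no rounding of this LP improves on [6] by more than a constant factor.

The first result is a direct combination of [6] with Lovász rounding, as used in [8, 9]. The main contribution is the lower bound. We know of no earlier lower bound for this problem that holds in fixed dimension and is unbounded in $d$.

At its core is an instance with $k^{O(k)}$ dimensions in which a random schedule of makespan 1 accepts each job with probability at least $1-1/(2k)$, while accepting all jobs forces makespan $k$. To find an overloaded machine, we combine the fixed-point arguments behind fair cake cutting [11] and Nash equilibria [12]. The difficulty is that the fixed point depends on the schedule, whereas the dimensions must be chosen in advance. Independent sampling would use $2^{O(k^2)}$ dimensions and give only $\Omega(\sqrt{\log d})$. A sampling inequality (Lemma 2) removes this loss.

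Several ingredients have precedents. Replacing an equilibrium by a small sample goes back to Lipton et al. [13]. Lemma 2 has the form of a reverse hypercontractive inequality [14], and its proof identifies rare values by their positions in a random sequence, as in Harsha et al. [15]. Our penalties are of the hidden-set type used by Svitkina and Fleischer [16]. Ene et al. [17] relate integrality gaps to oracle lower bounds for other problems. The passage from oracles to circuits follows Dobzinski and Vondrák [18].

Section 2 states the problem and proves the sampling inequality. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** A function $\pi:2^J\to\mathbb R_{\ge0}$ is *submodular* if $\pi(A\cup B)+\pi(A\cap B)\le\pi(A)+\pi(B)$ for all $A,B\subseteq J$.

An instance of vector scheduling with submodular penalties on unrelated machines (the VSSP-UM problem) has a set $J$ of $n$ jobs, machines $[m]=\{1,\dots,m\}$, and a submodular function $\pi$. Job $j$ has load vector $\mathbf p_{ij}\in\mathbb Q_{\ge0}^d$ on machine $i$. We seek a partition $(A_1,\dots,A_m,R)$ of $J$ minimizing

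$$\max_{i\in[m]}\Big\|\sum_{j\in A_i}\mathbf p_{ij}\Big\|_\infty+\pi(R).$$

The first term is the *makespan*, and OPT denotes the minimum cost. Unless stated otherwise, $\pi$ is given by a value oracle whose answers are rationals of polynomial length. By adding zero coordinates, we may assume $d\ge3$.

The lower bound rests on the following lemma. For a measure $x$ and a function $g$ on $[m]$, write $x(g)=\sum_i x(i)g(i)$. Call a probability distribution $x$ on $[m]$ *spread* if $x(i)\le2/m$ for all $i$. The distribution $Q$ below does not depend on $x$.

**Lemma 2.** *Let $C=30000$. For all integers $k\ge3$ and $m\ge1$, there is a distribution $Q$ on $[m]^k$ such that, for every spread $x$ and all $g_1,\dots,g_k:[m]\to\mathbb R_{\ge0}$,*

$$\mathbb E_{\xi\sim Q}\prod_{a=1}^k g_a(\xi_a)\ \ge\ k^{-C}\prod_{a=1}^k\Big(x\big(g_a^{1/C}\big)\Big)^{C}. \tag{1}$$

*Proof.* Put $\omega=1/200$, $t=\lceil10^4\ln k\rceil$, and $w_s=\omega/(2s^2)$ for integers $s\ge1$. Then $\sum_s w_s\le\omega$.

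*Step 1: Definition of $Q$.* Choose a finite set $I$ of positive integers with probability $c_0\prod_{s\in I}s^{-2}$, where $c_0=\prod_{s\ge1}(1+s^{-2})^{-1}\ge e^{-2}$. Choose $v_s$ for $s\in I$, and $b_1,\dots,b_t$, independently and uniformly from $[m]$. We call $(I,(v_s)_{s\in I},b)$ the *pool*. With $w(I)=\sum_{s\in I}w_s$, it defines the probability measure

$$\mu=\sum_{s\in I}w_s\delta_{v_s}+\frac{1-w(I)}{t}\sum_{h=1}^t\delta_{b_h},$$

where $\delta_v$ is the unit mass at $v$. Draw $\xi_1,\dots,\xi_k$ independently from $\mu$, and let $Q$ be their joint law. The left side of (1) is the expectation of $\prod_a\mu(g_a)$ over the pool.

*Step 2: A second law for the pool.* Put $u_a=g_a^{1/C}$. If some $x(u_a)$ is zero, there is nothing to prove. Otherwise, by homogeneity, assume $x(u_a)=1$ for all $a$.

Draw an infinite sequence $v_1,v_2,\dots$ independently from $x$. Define

$$\beta_a=x\big(u_a\mathbf 1[u_a>4]\big),\qquad \Lambda_a=\min\Big\{\frac{s}{u_a(v_s)}:\ u_a(v_s)>4\Big\},$$

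with $\min\varnothing=\infty$. When $\Lambda_a$ is finite, let $s_a$ be the least position attaining it. For $\kappa\ge1$, independence gives

$$\Pr[\Lambda_a>\kappa]\le\exp\Big(-x\big(\lfloor\kappa u_a\rfloor\mathbf 1[u_a>4]\big)\Big)\le e^{-\kappa\beta_a/2}. \tag{2}$$

Say that $a$ *makes a request* if $\beta_a>1/20$ or $\Lambda_a\le8$. In either case $s_a$ exists almost surely. Let $I$ consist of the positions $s_a$ of the indices that make a request.

The measure $\nu=\mathbb E\sum_{s\in I}w_s\delta_{v_s}$ satisfies $\nu\le\omega x$ pointwise. Writing $|\nu|$ for its mass, put

$$x'=\frac{x-\nu}{1-|\nu|},\qquad\text{so that}\qquad(1-\omega)x\le x'\le2x.$$

Draw $b_1,\dots,b_t$ from $x'$, independently of each other and of the sequence. From now on, probabilities and expectations refer to this second law. The choice of $x'$ ensures that

$$\mathbb E\mu=\nu+(1-|\nu|)x'=x. \tag{3}$$

A given pool has probability at most $(2/m)^{|I|}(4/m)^t$ under the second law. Under the first law, it has probability $c_0m^{-|I|-t}\prod_{s\in I}s^{-2}$. Hence the left side of (1) is at least

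$$c_04^{-t}\,\mathbb E\Big[\prod_{s\in I}\frac1{2s^2}\prod_a\mu(g_a)\Big]\ \ge\ c_04^{-t}\,\mathbb E\prod_aW_a, \tag{4}$$

where $W_a=\mu(g_a)/(2s_a^2)$ if $a$ makes a request, and $W_a=\mu(g_a)$ otherwise.

If $a$ makes a request, then $s_a=\Lambda_au_a(v_{s_a})$ and $u_a(v_{s_a})>4$. Therefore

$$W_a\ge\frac{\omega\,u_a(v_{s_a})^C}{4s_a^4}\ge\frac{\omega\,4^{C-5}}{\Lambda_a^4}\ge3^C\Big(\frac{41}{\Lambda_a}\Big)^4. \tag{5}$$

*Step 3: A bound for each index.* We define variables $V_a$ with $\mathbb EV_a\ge0$, which will serve as lower bounds on $\ln W_a$.

Case 1: $\beta_a>1/20$. Put $V_a=4\ln(41/\Lambda_a)$. By (5), $\ln W_a\ge V_a$. By (2), $\mathbb E\Lambda_a\le1+2/\beta_a\le41$, so Jensen's inequality gives $\mathbb EV_a\ge0$.

Case 2: $\beta_a\le1/20$. Omitting the subscript $a$, put

$$\tilde u=\min\{u,2\},\quad G=\tilde u^4,\quad\gamma=x(G),\quad\eta=\sqrt{x\big((\tilde u-1)^2\big)}\le1,\quad X=\mu(G).$$

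We have the pointwise inequality

$$G\ge1+4(u-1)+3(\tilde u-1)^2-4u\,\mathbf 1[u>4].$$

For $u\le2$, it follows from $u^4-4u+3=(u-1)^2(u^2+2u+3)$. For $u>2$, its right side is at most 16. Averaging gives $\gamma\ge1+3\eta^2-4\beta\ge4/5$, and hence

$$\ln\gamma\ge\ln(1+3\eta^2)+\ln(1-4\beta)\ge\eta^2-5\beta. \tag{6}$$

By (3), $\mathbb EX=\gamma$. Put $H=G-\gamma$. Since $|G-1|\le15|\tilde u-1|$, we have $x(H^2)\le x((G-1)^2)\le(15\eta)^2$. Now

$$X-\gamma=\sum_{s\in I}w_sH(v_s)+(1-w(I))\cdot\frac1t\sum_hH(b_h).$$

The first sum is bounded in absolute value by $\sum_{s\ge1}w_s|H(v_s)|$, so its $L^2$ norm is at most $15\omega\eta$. The average of the $H(b_h)$ has mean $-\nu(H)/(1-|\nu|)$, of absolute value at most $30\omega\eta$. Its standard deviation is at most $15\eta\sqrt{2/t}$. Thus

$$\sqrt{\operatorname{Var}X}\le15\eta\big(3\omega+\sqrt{2/t}\big)\le\eta/2. \tag{7}$$

Let $X^+=\max\{X,\gamma/4\}$. For $y\ge0$, we have $\ln\max\{y,1/4\}\ge(y-1)-2(y-1)^2$. Apply this to $y=X/\gamma$ and use (6) and (7):

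$$\mathbb E\ln X^+\ge\ln\gamma-\frac{2\operatorname{Var}X}{\gamma^2}\ge-5\beta.$$

Define

$$V_a=\frac C4\ln X^++C\ln\frac32\cdot\mathbf 1[a\text{ makes a request}].$$

By (2), a request has probability at least $1-e^{-4\beta}\ge3.6\beta$. Therefore

$$\mathbb EV_a\ge C\beta\big(3.6\ln(3/2)-5/4\big)\ge0.$$

Since $X^+\le16$, we always have $V_a\le C\ln3$. If $a$ makes a request, then $\Lambda_a\le8$, and (5) gives $\ln W_a\ge V_a$. Otherwise, $W_a=\mu(u^C)\ge X^{C/4}$ by Jensen's inequality. In both situations, $\ln W_a\ge V_a$ whenever $X\ge\gamma/4$.

*Step 4: Combining the indices.* Let $\mathcal G$ be the event that $\frac1t\sum_hG_a(b_h)\ge\gamma_a/2$ for every index in Case 2. On $\mathcal G$, each such index has $X_a\ge\gamma_a/4$. Hence $\ln W_a\ge V_a$ for all $a$ on $\mathcal G$.

We have $0\le G_a\le16$ and $x'(G_a)-\gamma_a/2\ge0.39$. Hoeffding's inequality gives $\Pr[\mathcal G^c]\le ke^{-t/1000}\le k^{-9}$.

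In Case 1, $V_a$ is independent of $\mathcal G$. In Case 2, $\mathbb E[V_a\mathbf 1_{\mathcal G}]\ge-Ck^{-9}\ln3$. It follows that $\mathbb E[\sum_aV_a\mid\mathcal G]\ge-4Ck^{-8}$. By Jensen's inequality, (4) is at least

$$e^{-2}\,4^{-t}\cdot\tfrac12\,e^{-4Ck^{-8}}\ \ge\ k^{-14004}\,k^{-C/2}\ \ge\ k^{-C}.\qquad\square$$

For $P\ge1$, let $Q^P$ be the law of $k$ strings $f^1,\dots,f^k\in[m]^P$ whose columns $(f^1_\ell,\dots,f^k_\ell)$, for $\ell\in[P]$, are independent samples from $Q$.

**Corollary 3.** *If $x=x_1\times\dots\times x_P$ is a product of spread distributions and $F_1,\dots,F_k\subseteq[m]^P$, then*

$$Q^P(F_1\times\dots\times F_k)\ge k^{-CP}\prod_{a=1}^kx(F_a)^C.$$

*Proof.* Start with $g_a=\mathbf 1_{F_a}$. Condition on the first $P-1$ columns and apply Lemma 2 to the last. This loses a factor $k^{-C}$ and replaces $g_a$ by the function $(\mathbb E_{x_P}g_a^{1/C})^C$ of the first $P-1$ coordinates. The replacement preserves the $x$-mean of $g_a^{1/C}$. Repeating this for every column proves the claim. $\square$

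## 3. Approximation Algorithm for the VSSP-UM Problem

### 3.1. Overview of the Rounding in Reference [6]

Harris and Srinivasan round assignment problems whose packing constraints have coefficients in $[0,1]$ and bounded column sums. In vector scheduling, each column has sum at most $d$ after scaling. Their result then takes the following form.

**Lemma 4** (see [6]). *Suppose that $x_{ij}\ge0$, that $\sum_ix_{ij}=1$ for each job, and that $\|\sum_jx_{ij}\mathbf p_{ij}\|_\infty\le L$ for each machine. Suppose also that $\|\mathbf p_{ij}\|_\infty\le L$ whenever $x_{ij}>0$. Then a schedule of all jobs with makespan $O(\rho(d))L$ can be found in expected polynomial time.*

### 3.2. VSSP-UM Problem

The Lovász extension

$$\hat\pi(z)=\int_0^1\pi(\{j:z_j\ge\theta\})\,d\theta$$

is convex on $[0,1]^J$ and agrees with $\pi$ on indicator vectors [19]. For a size bound $\lambda\ge0$, consider the program

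$$\begin{aligned}\min\quad&L+\hat\pi(z)\\ \text{s.t.}\quad&z_j+\sum_ix_{ij}=1&&\forall j\in J,\\&\Big\|\sum_jx_{ij}\mathbf p_{ij}\Big\|_\infty\le L&&\forall i\in[m],\\&x_{ij}=0&&\text{if }\|\mathbf p_{ij}\|_\infty>\lambda,\\&x,z\ge0,\quad L\ge\lambda.\end{aligned} \tag{8}$$

The ellipsoid method solves (8) in polynomial time [20].

> **Algorithm 1: Threshold rounding.**
>
> **Input:** An instance of the VSSP-UM problem.
> **Output:** A feasible solution.
>
> (1) For each $\lambda\in\{0\}\cup\{\|\mathbf p_{ij}\|_\infty:i\in[m],j\in J\}$, perform steps (2)–(4).
>
> (2) Compute an optimal solution $(x,z,L)$ of (8).
>
> (3) Among the sets $\{j:z_j\ge\theta\}$ with $0<\theta\le1/2$, reject a set $R$ of least penalty.
>
> (4) Schedule $J\setminus R$ by applying Lemma 4 to $x_{ij}/(1-z_j)$.
>
> (5) Return the cheapest solution found.

**Theorem 5.** *Algorithm 1 runs in expected polynomial time and is an $O(\rho(d))$-approximation for the VSSP-UM problem.*

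*Proof.* There are at most $mn+1$ values of $\lambda$, and step (3) compares at most $n+1$ sets. Take $\lambda$ to be the largest $\|\mathbf p_{ij}\|_\infty$ used by an optimal solution, or zero if it rejects every job. That solution is feasible for (8), so $L+\hat\pi(z)\le\mathrm{OPT}$.

Since $\pi\ge0$, step (3) gives $\pi(R)\le2\hat\pi(z)$. Every accepted job has $z_j<1/2$, so Lemma 4 applies with the bound $2L$. The total cost is at most $O(\rho(d))L+2\hat\pi(z)=O(\rho(d))\,\mathrm{OPT}$. $\square$

## 4. Lower Bounds for the VSSP-UM Problem

### 4.1. The Basic Instance

Fix $k\ge3$. Put $P=2k$ and $m=4P^2$, and let $\tau$ be the power of two with $4k^2\le\tau<8k^2$. Each element of $[\tau]$ will index one partial schedule.

A *cut vector* is a real sequence $0=y_0\le y_1\le\dots\le y_P=\tau+1$. Its *pieces* are

$$I_\ell(y)=\{s\in[\tau]:y_{\ell-1}<s<y_\ell\},\qquad\ell\in[P].$$

There is one job $j=(y,f)$ for each integer cut vector $y$ and each $f\in[m]^P$. Thus a job names a machine $f_\ell$ for each of its pieces. The number of jobs is $n_0\le((\tau+2)m)^P=k^{O(k)}$. Define

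$$D_i(j)=\bigcup_{\ell:\,f_\ell=i}I_\ell(y).$$

For $s\in[\tau]$, *schedule $s$* assigns $j$ to the unique machine $i$ with $s\in D_i(j)$, if there is one. It rejects the set

$$R_s=\{(y,f):s\in\{y_1,\dots,y_{P-1}\}\}.$$

A *conflict set* of machine $i$ is a set of jobs whose sets $D_i(j)$ are pairwise disjoint. Each schedule $s$ puts at most one job of a conflict set on machine $i$. We will use conflict sets as dimensions.

A *selector* $\chi$ chooses, for each job $(y,f)$, an index $\ell=\chi(y,f)$ with $I_\ell(y)\ne\varnothing$. We say that it sends the job to machine $f_\ell$. There are at most $P^{n_0}$ selectors.

A *rounding* of a cut vector $z$ is an integer cut vector of the form $y_\ell=\lfloor z_\ell+U\rfloor$, with the same $U\in[0,1)$ for all $\ell$. Every rounding satisfies

$$I_\ell(y)\subseteq I_\ell(z). \tag{9}$$

Indeed, an integer $s\in I_\ell(y)$ has $s>z_{\ell-1}+U$ and $s\le z_\ell+U-1$.

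A *pattern* is a tuple $((\ell_1,y^1),\dots,(\ell_k,y^k))$ in which the $\ell_a\in[P]$ are distinct and the $y^a$ are roundings of one common cut vector. To count patterns, order the interior coordinates of that vector by decreasing fractional part. Each rounding takes the integer parts and adds 1 on a prefix of this order. Hence the number of patterns is at most

$$P^k\cdot(\tau+2)^P\,P!\cdot P^k=k^{O(k)}. \tag{10}$$

Write $f[\ell\to i]$ for $f$ with coordinate $\ell$ replaced by $i$.

**Lemma 6.** *For every selector $\chi$, there are a machine $i$, a pattern $((\ell_a,y^a))_{a\in[k]}$, a product $x$ of $P$ spread distributions, and sets $F_a\subseteq[m]^P$ with $x(F_a)\ge1/(2P)$, with the following property. Whenever $f^a\in F_a$ for all $a$, the jobs*

$$j_a=\big(y^a,\ f^a[\ell_a\to i]\big),\qquad a\in[k], \tag{11}$$

*are distinct, form a conflict set of $i$, and are all sent to $i$ by $\chi$.*

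*Proof.* Let $\Delta$ be the simplex of probability vectors on $[P]$, and let $\mathcal X$ be the polytope of spread distributions. Consider a point $(\alpha,x_1,\dots,x_P)\in\Delta\times\mathcal X^P$. It defines the cut vector

$$z_\ell=(\tau+1)(\alpha_1+\dots+\alpha_\ell).$$

Let $y$ be the rounding of $z$ by a uniform $U$, and independently draw $f$ from $x=x_1\times\dots\times x_P$. Put

$$\phi_\ell(i)=\Pr\big[\chi(y,f[\ell\to i])=\ell\big],\qquad\psi_\ell=x_\ell(\phi_\ell)=\Pr[\chi(y,f)=\ell].$$

These quantities are continuous on $\Delta\times\mathcal X^P$, because the laws of $y$ and $f$ are. Also, $\sum_\ell\psi_\ell=1$. If $\alpha_\ell=0$, then piece $\ell$ is always empty, so $\psi_\ell=0$.

Map the point to the set of all $(\alpha',x_1',\dots,x_P')$ such that $\alpha'$ minimizes $\sum_\ell\alpha'_\ell\psi_\ell$ over $\Delta$ and each $x'_\ell$ minimizes $x'_\ell(\phi_\ell)$ over $\mathcal X$. This correspondence on a compact convex set has a closed graph and nonempty convex values. By Kakutani's theorem [21], some point belongs to its own image. Fix such a point.

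Suppose that some $\alpha_\ell$ is zero. Then $\min_h\psi_h=0$. Since $\alpha$ is a minimizer, $\psi$ vanishes on the support of $\alpha$. It also vanishes outside that support, which contradicts $\sum_h\psi_h=1$. So $\alpha$ has full support, and minimality forces

$$\psi_1=\dots=\psi_P=1/P.$$

The uniform distribution on the $m/2$ machines with smallest $\phi_\ell$ is spread. By the minimality of $x_\ell$, the average of $\phi_\ell$ over these machines is at least $1/P$. Hence each of the other $m/2$ machines has $\phi_\ell(i)\ge1/P$. By double counting, some machine $i$ satisfies this inequality for $P/2=k$ distinct indices $\ell_1,\dots,\ell_k$.

The probability that $f$ has a coordinate equal to $i$ is at most $2P/m=1/(2P)$. So, for each $a$, averaging over $U$ gives a rounding $y^a$ of $z$ for which

$$F_a=\big\{f:\ \chi(y^a,f[\ell_a\to i])=\ell_a\ \text{ and }\ f_h\ne i\text{ for all }h\big\}$$

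has measure at least $1/(2P)$.

If $f^a\in F_a$, then $\chi$ sends $j_a$ to $i$, and $D_i(j_a)=I_{\ell_a}(y^a)$ is nonempty. By (9), these $k$ sets lie in different pieces of $z$. The jobs are therefore distinct and form a conflict set. $\square$

**Theorem 7.** *There is an absolute constant $B$ such that, for every $k\ge3$, the jobs above can be given load vectors in $\{0,1,k\}^{d_0}$, with $\max\{d_0,6kn_0^2\}\le k^{Bk}$, so that:*

1. *every job belongs to at most $\tau/(2k)$ of the sets $R_1,\dots,R_\tau$;*
2. *for each $s\in[\tau]$, schedule $s$ has makespan at most 1;*
3. *every schedule of all the jobs has makespan at least $k$.*

*Proof.* The first property holds because $P\le\tau/(2k)$.

In dimension 1, give job $j$ load $k$ on machine $i$ if $D_i(j)=\varnothing$, and load 0 otherwise. For each machine $i$ and each further dimension, make the following independent choice. Pick a uniform pattern, draw $(f^1,\dots,f^k)\sim Q^P$, and form the jobs (11). If they form a conflict set of $i$, give them load 1 on machine $i$ in this dimension. All other loads are zero. The second property holds for every outcome.

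Fix a selector $\chi$, and let $i$ be the machine from Lemma 6. By (10) and Corollary 3, each random dimension gives machine $i$ load $k$ under $\chi$ with probability at least

$$\varepsilon=k^{-O(k)}\cdot k^{-CP}(2P)^{-Ck}=k^{-O(k)},$$

where $\varepsilon$ does not depend on $\chi$. Take $d_0=1+\lceil n_0P/\varepsilon\rceil=k^{O(k)}$. The probability that some selector has makespan below $k$ is at most $P^{n_0}e^{-n_0P}<1$. Fix an outcome in which none does.

A schedule of all jobs with makespan below $k$ can use only pairs with $D_i(j)\ne\varnothing$, because of dimension 1. It would therefore come from a selector, which is impossible. $\square$

### 4.2. VSSP-UM Problem

Fix a sufficiently large $d$, and let $k$ be the largest integer with $k^{Bk}\le d$. Then $k=\Omega(\rho(d))$, so there is an absolute constant $c>0$ with $c\rho(d)<k/2$. Pad the instance of Theorem 7 to $d$ dimensions.

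Take $N$ copies of it, each with its own machines. On the machines of other copies, a job has load vector $(k,0,\dots,0)$. There are $n=Nn_0$ jobs, written $(h,j)$ with $h\in[N]$, and the dimension is still $d$.

For $\mathbf s\in[\tau]^N$, put $R_{\mathbf s}=\{(h,j):j\in R_{s_h}\}$. Define

$$\pi_0(R)=\frac kN\min\{N,|R|\},\qquad\pi_{\mathbf s}(R)=\frac kN\min\Big\{N,\ |R\setminus R_{\mathbf s}|+\min\Big\{|R\cap R_{\mathbf s}|,\frac Nk\Big\}\Big\}.$$

Both functions are monotone and submodular, since sums and truncations preserve this pair of properties. When $k$ divides $N$, both are multiples of matroid rank functions.

Under $\pi_0$, every solution costs at least $k$: it either accepts a whole copy or rejects at least $N$ jobs. Under $\pi_{\mathbf s}$, using schedule $s_h$ in copy $h$ gives makespan at most 1 and penalty at most 1. Thus

$$\mathrm{OPT}(\pi_0)\ge k,\qquad\mathrm{OPT}(\pi_{\mathbf s})\le2. \tag{12}$$

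For a set $R$, let $R'$ consist of its first $\min\{N,|R|\}$ elements in a fixed order. If $\pi_{\mathbf s}(R)\ne\pi_0(R)$, then $|R\setminus R_{\mathbf s}|+N/k<|R'|$. Consequently,

$$\pi_{\mathbf s}(R)\ne\pi_0(R)\quad\Longrightarrow\quad|R'\cap R_{\mathbf s}|>N/k. \tag{13}$$

**Theorem 8.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large fixed $d$. Suppose that an algorithm returns a $c\rho(d)$-approximate solution, with probability at least $1/2$, on every $d$-dimensional VSSP-UM instance. Then, for infinitely many $n$, it makes at least $\frac12e^{n/d}-1$ value queries in the worst case. This holds with unlimited computation, even if the penalty is a multiple of a matroid rank function.*

*Proof.* Let $N$ be a multiple of $k$, and choose $\mathbf s$ uniformly. For a fixed $R$, the quantity $|R'\cap R_{\mathbf s}|$ is a sum of $N$ independent variables in $[0,n_0]$, one for each copy. By Theorem 7, its mean is at most $N/(2k)$. The Chernoff bound and (13) give

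$$\Pr[\pi_{\mathbf s}(R)\ne\pi_0(R)]\le\exp\Big(-\frac N{6kn_0}\Big)=\exp\Big(-\frac n{6kn_0^2}\Big)\le e^{-n/d}.$$

Suppose that the algorithm makes at most $q$ queries. Fix its random bits and run it with $\pi_0$. Except with probability at most $(q+1)e^{-n/d}$, the two penalties agree on every queried set and on the returned rejected set.

When they agree, the algorithm returns the same solution under $\pi_{\mathbf s}$, at cost at least $k$. By (12), this exceeds $c\rho(d)\,\mathrm{OPT}(\pi_{\mathbf s})$. Averaging over the random bits gives $(q+1)e^{-n/d}\ge1/2$. $\square$

To remove the oracle, we use two known results.

- For each fixed prime power $\tau$ and fixed $\delta>0$, there are codes over a $\tau$-letter alphabet with polynomial length, polynomial-time encoding, and polynomial-time list decoding from relative agreement $1/\tau+\delta$ [22].
- If a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$ [23].

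**Theorem 9.** *Let $d$ be fixed and sufficiently large, and let the penalty be a monotone submodular function given by a Boolean circuit. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns a $c\rho(d)$-approximate solution with probability at least $1/2$ on every such instance.*

*Proof.* For fixed $d$, the basic instance has constant size and can be built into the reduction. Take the code above with $\delta=1/(2kn_0\tau)$. Given a formula $\Phi$ with at most one satisfying assignment, let $N$ be the length of the encoding of an assignment. Use the penalty $\pi_0$ if $\Phi$ is unsatisfiable. Otherwise, use $\pi_{\mathbf s}$, where $\mathbf s$ encodes its satisfying assignment.

We show that this penalty can be evaluated in polynomial time from $\Phi$. Given $R$, put $H_j=\{h:(h,j)\in R'\}$. If the value at $R$ differs from $\pi_0(R)$, then (13) and Theorem 7 give

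$$\sum_j\ \sum_{s:\,j\in R_s}\Big(\big|\{h\in H_j:s_h=s\}\big|-\frac{|H_j|}\tau\Big)>\frac N{2k}.$$

Some pair $(j,s)$ therefore contributes at least $\delta N$. For a suitable symbol $s'$, the word equal to $s$ on $H_j$ and to $s'$ elsewhere agrees with $\mathbf s$ in at least $(1/\tau+\delta)N$ positions.

To evaluate the penalty, list-decode all $n_0\tau^2$ words of this form and test the resulting assignments. If one satisfies $\Phi$, it determines $\mathbf s$ and hence the value. Otherwise, the value is $\pi_0(R)$. This procedure can be converted to a circuit in polynomial time.

Run the approximation algorithm, and accept if it returns a solution of cost less than $k$. By (12), we never accept an unsatisfiable formula, and we accept a uniquely satisfiable formula with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. $\square$

### 4.3. The Configuration LP

We now forbid rejection. Let $\mathcal C_i(L)$ be the family of job sets whose load on machine $i$ is at most $L$ in every dimension. The configuration LP asks for numbers $\zeta_{i,S}\ge0$, for $S\in\mathcal C_i(L)$, such that

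$$\sum_S\zeta_{i,S}\le1\quad\forall i,\qquad\sum_i\sum_{S\ni j}\zeta_{i,S}\ge1\quad\forall j.$$

Its integrality gap is the supremum, over instances, of the optimal makespan divided by the least feasible $L$.

**Theorem 10.** *The configuration LP for $d$-dimensional vector scheduling on unrelated machines has integrality gap $\Theta(\rho(d))$.*

*Proof.* For the upper bound, set $x_{ij}=\sum_{S\ni j}\zeta_{i,S}$ and scale down the values of each job so that they sum to 1. Lemma 4 then applies.

For the lower bound, assume that $d$ is large and choose $k$ as in Section 4.2. Take the instance of Theorem 7 and duplicate each machine. On both copies of machine $i$, give weight $1/\tau$ to the job set that schedule $s$ assigns to $i$, for each $s\in[\tau]$. Every job is covered to extent at least $2(1-1/(2k))\ge1$, so $L=1$ is feasible.

Merging the two copies of each machine at most doubles the makespan of a schedule. By Theorem 7, every schedule therefore has makespan at least $k/2=\Omega(\rho(d))$. $\square$

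## 5. Conclusions

With the number of machines part of the input, the best ratio achievable for the VSSP-UM problem with polynomially many value queries is $\Theta(\log d/\log\log d)$. This answers the question of Cheng and Wang [10] on unrelated machines. Neither fixing the dimension nor allowing unlimited computation changes the order of the ratio.

Our constants are far from optimized, and the leading constant remains open. The hardness results also rely on the submodular penalty. Without rejection we have proved only an integrality gap, and it would be interesting to know whether the same factor is NP-hard to achieve in fixed dimension.

## References

[1] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell System Technical Journal*, vol. 45, pp. 1563–1581, 1966.

[2] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, vol. 46, pp. 259–271, 1990.

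[3] J. Verschae and A. Wiese, "On the configuration-LP for scheduling on unrelated machines," *Journal of Scheduling*, vol. 17, pp. 371–383, 2014.

[4] Y. Bartal, S. Leonardi, A. Marchetti-Spaccamela, J. Sgall, and L. Stougie, "Multiprocessor scheduling with rejection," *SIAM Journal on Discrete Mathematics*, vol. 13, pp. 64–78, 2000.

[5] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM Journal on Computing*, vol. 33, pp. 837–851, 2004.

[6] D. G. Harris and A. Srinivasan, "The Moser–Tardos framework with partial resampling," *Journal of the ACM*, vol. 66, no. 5, 2019.

[7] S. Sandeep, "Almost optimal inapproximability of multidimensional packing problems," in *Proceedings of FOCS*, 2021; arXiv:2101.02854.

[8] X. Liu and W. Li, "Approximation algorithms for the multiprocessor scheduling with submodular penalties," *Optimization Letters*, vol. 15, pp. 2165–2180, 2021.

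[9] X. Liu, W. Li, and Y. Zhu, "Single machine vector scheduling with general penalties," *Mathematics*, vol. 9, article 1965, 2021.

[10] B. Cheng and W. Wang, "A combinatorial approximation algorithm for the vector scheduling with submodular penalties on parallel machines," *Journal of Mathematics*, article 8886388, 2023.

[11] W. Stromquist, "How to cut a cake fairly," *American Mathematical Monthly*, vol. 87, pp. 640–644, 1980.

[12] J. F. Nash, "Equilibrium points in n-person games," *Proceedings of the National Academy of Sciences*, vol. 36, pp. 48–49, 1950.

[13] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proceedings of ACM EC*, 2003.

[14] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geometric and Functional Analysis*, vol. 23, pp. 1062–1097, 2013.

[15] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Transactions on Information Theory*, vol. 56, pp. 438–449, 2010.

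[16] Z. Svitkina and L. Fleischer, "Submodular approximation: sampling-based algorithms and lower bounds," *SIAM Journal on Computing*, vol. 40, pp. 1715–1737, 2011.

[17] A. Ene, J. Vondrák, and Y. Wu, "Local distribution and the symmetry gap: approximability of multiway partitioning problems," in *Proceedings of SODA*, 2013.

[18] S. Dobzinski and J. Vondrák, "From query complexity to computational complexity," in *Proceedings of STOC*, 2012.

[19] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, pp. 235–257, 1983.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[21] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Mathematical Journal*, vol. 8, pp. 457–459, 1941.

[22] V. Guruswami and M. Sudan, "List decoding algorithms for certain concatenated codes," in *Proceedings of STOC*, 2000.

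[23] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science*, vol. 47, pp. 85–93, 1986.
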